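# Sharp boundary regularity for large deviations of Schrödinger bridges with reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Nyquist proved a small-noise large deviation principle for static Schrödinger bridges whose reference is reflected Brownian motion on a bounded convex domain. We determine how far convexity can be relaxed among graph domains. Consider bounded domains in $\mathbb R^d$, $d\ge2$, whose boundary is locally a graph with modulus of continuity $\omega$, and take half the squared intrinsic distance as the cost. Consider marginals with densities in $L^q$, $1<q\le\infty$, for which the Schrödinger problem is finite and the Kantorovich potentials are unique. We show that the principle, with its usual rate function, holds for all such data if and only if $\omega(r)\log(1/r)\to0$, or $d=2$ and $q\ge2$. For $d\ge3$, the counterexamples have smooth densities bounded above and below. In the plane, the same condition on $\omega$ is the exact threshold for uniform convergence of the heat kernel costs.

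## 1. Introduction

The static Schrödinger bridge (SB) between two probability measures is their coupling of least relative entropy with respect to the endpoint law of a reference process. As the noise level $\eta$ of that process tends to zero, the bridge approaches an optimal transport plan; see Mikami [11] and Léonard [9]. Bernton, Ghosal and Nutz [3] quantified this convergence for a fixed cost by a large deviation principle (LDP). Nutz and Wiesel [16] related the LDP to convergence of the Schrödinger potentials. Path-space versions appear in [8, 13].

For reflected Brownian motion with transition density $p_t$, the cost $c_\eta=-\eta\log p_\eta$ varies with $\eta$. Nilsson and Nyquist [12] showed that the LDP survives whenever $c_\eta$ converges uniformly, and they proved uniform convergence on bounded convex domains. Locally uniform convergence holds on every domain, by a theorem of Norris [14]. The scope of their result is therefore decided at the boundary.

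In this paper, we find that scope for domains that lie locally above a graph with modulus of continuity $\omega$. The deciding condition is the Dini–Lipschitz condition
$$\lim_{r\downarrow0}\omega(r)\log(1/r)=0.\tag{DL}$$
We assume, as in [12], a finite Schrödinger problem and unique Kantorovich potentials. Theorem 3.1 then identifies the exponents $q\in(1,\infty]$ for which the LDP of [12] holds on all domains of the class and for all $L^q$ densities:

| | (DL) holds | (DL) fails |
|---|---|---|
| $d=2$ | all $q$ | exactly $q\ge2$ |
| $d\ge3$ | all $q$ | none |

The left column includes all Hölder domains. The planar counterexample is a sequence of thin spikes, and it admits no LDP at speed $1/\eta$ with any rate function. The main construction is the one in dimension three. There, a tree of widening slits holds the process for time $\eta$ with probability exponentially close to one, although every point of the tree is within distance $O(\eta)$ of the exit.

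Heat kernel bounds on Lipschitz and Hölder domains go back to [2, 5]. The trap domains of Burdzy, Chen and Marshall [4] are defined by unbounded expected hitting times, whereas our traps act at short times. The closest counterexample we know is due to Gwóźdź [7], who showed that the full LDP can fail for a fixed cost through escape to infinity. Our supports are compact and connected, and the reference is reflected Brownian motion itself.

Section 2 fixes the setting. Section 3 states the classification and gives a criterion for the LDP. Section 4 proves the heat kernel estimates behind the positive results, and Section 5 constructs the counterexamples.

## 2. Preliminaries

### 2.1. Reflected Brownian motion on rough domains

Let $D\subset\mathbb R^d$ be a bounded domain, and let $\rho(x,y)$ be the infimum of the lengths of paths from $x$ to $y$ in $D$. We only consider domains for which $\rho$ extends continuously to $\overline D\times\overline D$. Norms and inner products refer to Lebesgue measure $|\cdot|$ on $D$.

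Let $P_t$ be the semigroup of the form $\frac12\int_D|\nabla u|^2$ on $H^1(D)$. Its kernel $p_t$ is symmetric, continuous and positive on $D\times D$, and it has total mass one. It dominates the Dirichlet heat kernel of every subdomain. Put
$$c_\eta=-\eta\log p_\eta,\qquad c=\rho^2/2 .$$
By [14], $c_\eta\to c$ uniformly on compact subsets of $D\times D$.

If $\Phi$ is bounded and locally Lipschitz with bounded gradient, then $F=e^\Phi P_tu$ satisfies
$$\frac d{dt}\|F\|_2^2=-\int_D|\nabla F|^2+\int_D|\nabla\Phi|^2F^2.\tag{2.1}$$
This identity yields the Davies–Gaffney inequality [6]: if $u$ vanishes outside $A$ and $v$ vanishes outside $B$, then
$$\langle u,P_tv\rangle\le e^{-\rho(A,B)^2/2t}\|u\|_2\|v\|_2.\tag{2.2}$$

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The domain $D$ is *of class $C^\omega$* if, near each boundary point and in suitable orthonormal coordinates, it coincides with $\{x_d>\phi(x')\}$, where $|\phi(x')-\phi(y')|\le C\omega(|x'-y'|)$ for some $C$.

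For such a domain, compactness gives $R,C>0$ and, for each $x\in\overline D$, a unit vector $e=e(x)$ such that
$$B(z+ae,r(a))\subset D\qquad\text{for } z\in D\cap B(x,R),\ 0<a\le R,\tag{2.3}$$
where $r=r(a)$ solves $r+C\omega(r)=a$. In particular, $\rho(z,z')\le3a$ when $|z-z'|<r(a)$, so $\rho$ extends continuously.

### 2.2. Static Schrödinger bridges

Let $\mu,\nu$ be probability densities on $D$, identified with the corresponding measures. The SB $\pi_\eta$ minimizes the relative entropy with respect to $\mu(x)p_\eta(x,y)\,dx\,dy$ among couplings of $\mu$ and $\nu$.

Write $(f\oplus g)(x,y)=f(x)+g(y)$. A *Kantorovich pair* consists of continuous functions $f$ on $\operatorname{spt}\mu$ and $g$ on $\operatorname{spt}\nu$ such that $f\oplus g\le c$ and $\int f\,d\mu+\int g\,d\nu$ is the optimal transport cost for $c$. Such pairs exist, and $f\oplus g=c$ on the support of every optimal plan [17, Ch. 5]. Hence $f(x)=\min_y(c(x,y)-g(y))$, and symmetrically for $g$. Both functions are $\rho$-Lipschitz with constant $\max\rho$.

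We call $(\mu,\nu)$ *admissible* if it satisfies the following counterparts of Assumptions 2.1 and 4.1 in [12].

**Assumption 2.2.**

- **(A1)** For all small $\eta$, some coupling has finite relative entropy.
- **(A2)** The sum $f\oplus g$ is the same for all Kantorovich pairs.

Under (A1), the SB exists and is unique. Moreover, there are finite measurable functions $f_\eta,g_\eta$ with
$$\pi_\eta=e^{(f_\eta\oplus g_\eta)/\eta}\,p_\eta\,\mu\otimes\nu;\tag{2.4}$$
see [15, Theorem 2.1]. The rate function of [12, Corollary 4.3] is
$$J=c-f\oplus g\ \text{ on }\operatorname{spt}\mu\times\operatorname{spt}\nu,\qquad J=\infty\ \text{ elsewhere}.$$
All LDPs below are on $\overline D\times\overline D$, at speed $1/\eta$.

## 3. LDP for small-noise families on rough domains

Our main result is the following classification.

**Theorem 3.1.** *Let $d\ge2$, let $1<q\le\infty$, and let $\omega$ be a modulus. The following are equivalent.*

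1. *For every bounded domain $D\subset\mathbb R^d$ of class $C^\omega$ and all admissible $\mu,\nu\in L^q(D)$, the family $\{\pi_\eta\}$ satisfies the LDP with rate function $J$.*
2. *Condition (DL) holds, or $d=2$ and $q\ge2$.*

The two implications are proved at the ends of Sections 4 and 5. We first show that the large deviation lower bound holds for all admissible marginals, whatever the boundary. The argument adapts the compactness method of [16].

**Lemma 3.2.** *After normalizing the additive constants in (2.4), there are sets $A_\eta,B_\eta$ with $\mu(A_\eta),\nu(B_\eta)\to1$ such that*
$$\sup_{A_\eta}|f_\eta-f|+\sup_{B_\eta}|g_\eta-g|+\sup_{A_\eta\times B_\eta}|c_\eta-c|\to0 .$$
*Consequently, $\liminf\eta\log\pi_\eta(O)\ge-\inf_OJ$ for every open set $O$.*

*Proof.* Let compact sets $D_\eta$ exhaust $D$ so slowly that $\sup_{D_\eta^2}|c_\eta-c|\to0$. Set
$$\tilde f_\eta(x)=-\eta\log\int_{D_\eta}e^{(g_\eta(y)-c(x,y))/\eta}\,\nu(dy),$$
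and define $\tilde g_\eta$ symmetrically. For $\mu$-a.e. $x\in D_\eta$,
$$\pi_\eta(y\in D_\eta\mid x)=e^{(f_\eta(x)-\tilde f_\eta(x)+o(1))/\eta}.$$
The left side lies in $[1/2,1]$ outside a set of $\mu$-measure at most $2\nu(D\setminus D_\eta)$. Thus $f_\eta-\tilde f_\eta\to0$ uniformly on sets $A_\eta\subset D_\eta\cap\operatorname{spt}\mu$ with $\mu(A_\eta)\to1$. Define $B_\eta$ likewise.

On $A_\eta\times B_\eta$, the density of $\pi_\eta$ with respect to $\mu\otimes\nu$ is
$$\exp\big((\tilde f_\eta\oplus\tilde g_\eta-c+o(1))/\eta\big),$$
and the mass of this set tends to one. The functions $\tilde f_\eta,\tilde g_\eta$ are equicontinuous. Balls of a fixed radius centered in the supports have measure bounded below. Hence the maximum of $\tilde f_\eta\oplus\tilde g_\eta-c$ over $\operatorname{spt}\mu\times\operatorname{spt}\nu$ tends to zero.

By Arzelà–Ascoli, every sequence has a subsequence along which $\tilde f_\eta\oplus\tilde g_\eta\to f'\oplus g'\le c$ uniformly on the supports and $\pi_\eta$ converges weakly. The density formula shows that the limit coupling is concentrated on $\{f'\oplus g'=c\}$. So $(f',g')$ is a Kantorovich pair, and (A2) gives the first claim. The lower bound follows by integrating the density over small product balls. ∎

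**Proposition 3.3.** *Suppose that for every $\delta>0$ there are Borel sets $G_\eta\subset D$ such that, for small $\eta$:*

1. *$(\mu+\nu)(D\setminus G_\eta)\le e^{-1/(\delta\eta)}$;*
2. *$c_\eta\le c+\delta$ on $G_\eta\times G_\eta$;*
3. *$\int_{A\times B}p_\eta\,d(\mu\otimes\nu)\le\exp(-(\inf_{A\times B}c-\delta)/\eta)$ for all Borel $A,B\subset G_\eta$.*

*Then the LDP holds with rate function $J$. The same is true along any sequence $\eta\downarrow0$. The first two conditions alone imply*
$$f_\eta\le f+\delta+o(1)\quad\mu\text{-a.e. on }G_\eta,\qquad g_\eta\le g+\delta+o(1)\quad\nu\text{-a.e. on }G_\eta.\tag{3.1}$$

*Proof.* For $y\in G_\eta\cap\operatorname{spt}\nu$, choose $x$ with $J(x,y)=0$. In the marginal equation
$$e^{-g_\eta(y)/\eta}=\int e^{f_\eta/\eta}p_\eta(\cdot,y)\,d\mu,$$
restrict the integral to $B(x,r)\cap A_\eta\cap G_\eta$. For fixed $r$ and small $\eta$, this set has $\mu$-measure bounded below, uniformly in $x$. Lemma 3.2 and condition 2 give the bound on $g_\eta$ as $r\downarrow0$. The bound on $f_\eta$ is symmetric.

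Cover a closed set $F$ by finitely many product sets on which $f,g,c$ oscillate by at most $\delta$. Then (2.4), (3.1) and conditions 1 and 3 give
$$\limsup\eta\log\pi_\eta(F)\le-\min\{1/\delta,\ \inf_FJ-C\delta\}.$$
Let $\delta\downarrow0$, and take the lower bound from Lemma 3.2. ∎

## 4. Convergence of the costs up to the boundary

Throughout this section, $D$ is of class $C^\omega$.

**Theorem 4.1.**

(a) *If $d=2$, then $c_\eta\le c+o(1)$ uniformly on $D\times D$, for every modulus $\omega$.*

(b) *If (DL) holds, then for each $\delta>0$ and all small $\eta$ there is a Borel set $G_\eta$ with $|D\setminus G_\eta|\le e^{-1/(\delta\eta)}$ and $|c_\eta-c|\le\delta$ on $G_\eta\times G_\eta$.*

(c) *Suppose that $d=2$ and (DL) holds, or that $d$ is arbitrary and $\omega(r)=O(\log^{-\beta}(1/r))$ for some $\beta>1$. Then $c_\eta\to c$ uniformly on $D\times D$.*

We begin with a bound on $\sup p_t$. It uses Nash's method, with a super-Poincaré inequality in the sense of Wang [18].

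**Lemma 4.2.** *Under (DL), $\sup p_t\le e^{o(1/t)}$ as $t\downarrow0$. If $\omega(r)=O(\log^{-\beta}(1/r))$ with $\beta>1$, then $\sup p_t\le\exp(Ct^{-\gamma})$ for small $t$, where $\gamma=1/(2\beta-1)<1$.*

*Proof.* Cover $\overline D$ by finitely many balls as in (2.3), and compare $F(z)$ with $F(z+ae)$ along the segment between the two points. The points $z+ae$ lie in grid cubes of diameter $r(a)/2$ contained in $D$. The Poincaré inequality on these cubes gives
$$\|F\|_2^2\le C_1a^2\|\nabla F\|_2^2+C_1r(a)^{-d}\|F\|_1^2,\qquad 0<a\le R.$$

Let $u$ be a bounded probability density and put $Y=\log(\|P_tu\|_2^2/2)$. When $Y$ is large, choose $a$ so that $C_1r(a)^{-d}=e^Y$. Then $Y'\le-1/(2C_1a^2)$. Under the two hypotheses we have $a=o(1/Y)$ and $a=O(Y^{-\beta})$, respectively. Integration gives $Y\le o(1/t)$ and $Y\le Ct^{-\gamma}$, uniformly in $u$. Finally, $\sup p_{2t}\le\sup_u\|P_tu\|_2^2$. ∎

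The next two lemmas use the Markov operator
$$U_k=\frac{k^2}2\int_0^\infty e^{-k^2s/2}P_s\,ds .$$
The function $u=U_kF$ solves
$$\int_D(\nabla u\cdot\nabla\varphi+k^2u\varphi)=k^2\int_DF\varphi,\qquad\varphi\in H^1(D).\tag{4.1}$$
Testing with $\chi^2u$ gives the Caccioppoli inequality $\|\chi\nabla u\|_2\le2\|u\nabla\chi\|_2$ for Lipschitz $\chi$ with $\chi F=0$. If $F$ vanishes within $\rho$-distance $\ell$ of a set $A$, integrating (2.2) gives
$$\|U_kF\|_{L^2(A)}\le e^{-k(\ell-o(1))}\|F\|_2\tag{4.2}$$
as $k\to\infty$, uniformly in $A,F,\ell$.

In the plane, this estimate holds pointwise, however rough the graph.

**Lemma 4.3.** *Let $d=2$ and $\delta>0$. For all large $k$, all $x\in D$, all $\ell\ge\delta$, and all bounded $F\ge0$ vanishing on $\{\rho(x,\cdot)<\ell\}$,*
$$U_kF(x)\le e^{-k(\ell-\delta)}\|F\|_2 .$$
*Moreover, uniformly in $x\in D$ and Borel $A\subset D$,*
$$P_\eta1_A(x)\le\exp\big(-(\inf_Ac(x,\cdot)-o(1))/\eta\big).\tag{4.3}$$

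*Proof.* Let $u=U_kF$, which is $C^1$ in $D$, and assume $u(x)>0$. Choose $b\le R/3$, independently of $x$, such that $\rho(x,\cdot)<\delta/2$ on $D\cap B(x,3b)$.

Let $V$ be the component of $\{u>u(x)/2\}$ containing $x$. If $F$ vanished on $V$, testing (4.1) with $(u-u(x)/2)1_V$ would give a contradiction. So $V$ contains an arc in $\overline B(x,b)$ from $x$ to $\partial B(x,b)$. Put $r=r(b/2)$ and $e=e(x)$.

Suppose first that the projection of the arc onto $e^\perp$ has length at least $r/2$. For each $z$ on the arc, the segment $z+[0,b]e$ lies in $D$, and
$$u(z)^2\le C_b\int_{z+[0,b]e}(u^2+|\nabla u|^2).$$
We integrate this inequality over the projection.

Otherwise, the endpoints $z,z'$ of the arc, suitably ordered, satisfy $|z'-z-te|<r/2$ for some $t\in[b/2,b]$. By (2.3), $B(z',r/2)\subset D$. The function $u$ is subharmonic there, and we use the mean value inequality at $z'$.

In both cases, $u(x)\le C_b\|u\|_{H^1(D\cap B(x,2b))}$. The Caccioppoli inequality and (4.2) prove the first claim.

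For (4.3), we may assume $\ell:=\rho(x,A)\ge4\delta$. Let $u=U_k1_{\{\rho(\cdot,A)<2\delta\}}$. The first claim, applied to $1-u$, gives $u\ge1/2$ on $A$. Hence
$$P_\eta1_A(x)\le2P_\eta u(x)\le2e^{k^2\eta/2}u(x)\le Ce^{k^2\eta/2-k(\ell-3\delta)}.$$
Take $k=\ell/\eta$, and then let $\delta\downarrow0$. ∎

The following lemma turns a sharp tail bound into a lower bound for reaching the interior. It rests on the fact that reflection never pushes against the direction $e$.

**Lemma 4.4.** *Let $0<a\le R/4$, and let $b>0$ be small enough in terms of $a$. There is a compact set $D'\subset D$ such that the following holds for large $k$. Let $x\in D$, and let $u\ge0$ be bounded and vanish outside $B(x,b)$. Suppose that $1/2\le\|u\|_1\le1$ and*
$$\|U_ku\|_{L^2(D\setminus B(x,a+4b))}\le e^{-k(a+2b)}.\tag{4.4}$$
*Then $\int_{D'\cap B(x,2a)}P_su\ge e^{-2ak}$ for some $s\le4a/k$.*

*Proof.* Put $\zeta(z)=(z-x)\cdot e-a$ and $D'=\{z\in D:\operatorname{dist}(z,\partial D)\ge r(a)/2\}$. The cap $W=\{\zeta>0\}\cap B(x,a+6b)$ lies within distance $\sqrt{(a+6b)^2-a^2}$ of $x+ae$. For small $b\le a/6$, it is therefore contained in $D'\cap B(x,2a)$.

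Define $\vartheta(t)=\frac12e^{kt}$ for $t\le0$ and $\vartheta(t)=1-\frac12e^{-kt}$ for $t\ge0$. Then $\vartheta'\ge0$ and $-\vartheta''+k^2\vartheta=k^21_{\{t>0\}}$. Put $v=\vartheta(\zeta)$ and $\varphi=U_ku$. Let $\chi$ be a cutoff equal to one on $B(x,a+5b)$ and supported in $B(x,a+6b)$.

By (2.3), a line parallel to $e$ that meets $D\cap B(x,2a)$ does so in an interval whose upper end lies on the sphere. Therefore $\int_D\partial_e(\vartheta'(\zeta)\chi\varphi)\le0$, which gives
$$\int_D\big(\nabla v\cdot\nabla(\chi\varphi)+k^2v\chi\varphi\big)\le k^2\int_W\varphi .$$
Testing the equation for $\varphi$ with $\chi v$ now yields
$$\int_Du\chi v\le\int_W\varphi+k^{-2}\int_D(v\nabla\varphi-\varphi\nabla v)\cdot\nabla\chi .$$

The left side is at least $\frac14e^{-k(a+b)}$. The last term is $O(e^{-k(a+2b)})$, by (4.4) and the Caccioppoli inequality. Thus $\int_W\varphi\ge2e^{-2ak}$ for large $k$. In the definition of $U_k$, times $s>4a/k$ contribute at most $e^{-2ak}$, and the claim follows. ∎

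*Proof of Theorem 4.1.* Take $k=1/\eta$ and small $a,b$ as in Lemma 4.4. Suppose that $u_x,u_y$ satisfy the hypotheses of that lemma at $x,y$. Apply the lemma at both ends, and use Norris's theorem on $D'\times D'$ for the remaining time. For $0\le\theta\le a$ and small $\eta$, this gives
$$\langle u_x,P_{(1-2\theta)\eta}u_y\rangle\ge e^{-(c(x,y)+\epsilon(a))/\eta},\tag{4.5}$$
uniformly in $x,y$, where $\epsilon(a)\to0$ as $a\to0$.

(a) In the plane, Lemma 4.3 and duality give (4.4) for every bounded probability density on $D\cap B(x,b)$. Take $\theta=0$ in (4.5), and let $u_x,u_y$ tend to point masses.

(b) Put $M=1+\max c$ and
$$G_\eta=\{x:P_{\theta\eta}1_{D\setminus B(x,b)}(x)\le e^{-M/\eta}\}.$$
Partitioning $D$ into sets of diameter at most $\ell/2$ and applying (2.2) gives
$$\int_DP_t1_{D\setminus B(x,\ell)}(x)\,dx\le C\ell^{-d}e^{-\ell^2/8t},\qquad\ell\le1.\tag{4.6}$$
Hence $|D\setminus G_\eta|\le e^{-1/(\delta\eta)}$ for small $\eta$, if $\theta>0$ is fixed small enough.

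For $x\in G_\eta$, take $u_x=p_{\theta\eta}(x,\cdot)1_{B(x,b)}$. Lemma 4.2 gives $\|u_x\|_2\le e^{o(k)}$, so (4.2) implies (4.4). Then (4.5) gives $c_\eta\le c+\epsilon(a)$ on $G_\eta^2$. Conversely, for $x,y\in G_\eta$,
$$p_\eta(x,y)\le\langle u_x,P_{(1-2\theta)\eta}u_y\rangle+2e^{-M/\eta}\sup p_{(1-2\theta)\eta}.$$
By (2.2) and Lemma 4.2, this gives $c_\eta\ge c-\delta$ on $G_\eta^2$ when $b$ and $\eta$ are small.

(c) It suffices to show that $G_\eta=D$ for small $\theta$ and $\eta$. In the plane, this follows from (4.3).

In the other case, put $t_j=2^{-j}t$ and $\ell_j=c_1b\,2^{-j(1-\gamma)/4}$, with $c_1>0$ chosen so that $\sum_{j\ge1}\ell_j<b$. Let $X$ be the Markov process with kernel $p$ started at $x$. Lemma 4.2 and (4.6) give
$$\mathbb P_x(|X_{2t_j}-X_{t_j}|\ge\ell_j)\le C\ell_j^{-d}\exp\big(Ct_j^{-\gamma}-\ell_j^2/8t_j\big).$$
Here $\ell_j^2/t_j=c_1^2b^22^{j(1+\gamma)/2}/t$. So for small $t$, the sum over $j$ is at most $e^{-c_2b^2/t}$, with $c_2>0$ independent of $x$. Since $X_{t_j}\to x$ in probability, this sum bounds $\mathbb P_x(|X_t-x|\ge b)$. Take $t=\theta\eta$. ∎

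*Proof of Theorem 3.1, 2 ⇒ 1.* Under (DL), Theorem 4.1(b) and Hölder's inequality verify the three conditions of Proposition 3.3. If $d=2$ and $q\ge2$, take $G_\eta=D$. Condition 2 is then Theorem 4.1(a), and condition 3 follows from (2.2) applied to $\mu1_A$ and $\nu1_B$. ∎

## 5. Counterexamples

**Theorem 5.1.** *Let $\omega$ be a modulus that violates (DL).*

(a) *For every $d\ge2$ and $1<q<2$, there are a bounded domain of class $C^\omega$ and admissible $L^q$ densities for which $\{\pi_\eta\}$ satisfies no LDP, with any rate function. On this domain, $c_\eta$ does not converge uniformly.*

(b) *For every $d\ge3$, there are a bounded domain of class $C^\omega$ and admissible smooth densities, bounded above and away from zero, for which the LDP with rate function $J$ fails.*

(c) *The failure in (b) also occurs on a planar Jordan domain with rectifiable boundary.*

Part (c) shows that the graph condition cannot be dropped from the planar result for $q\ge2$.

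Fix a rapidly increasing sequence $k_n$ with $\inf_nk_n\omega(e^{-k_n})>0$ and $k_{n+1}\ge k_n^4$. We may take $k_1$ as large as needed. By concavity, a function with values in $[0,C/k_n]$ and Lipschitz constant $Ce^{k_n}/k_n$ has modulus of continuity at most
$$\frac{C}{k_n\,\omega(e^{-k_n})}\,\omega\le C'\omega.\tag{5.1}$$
The same bound holds for a supremum over $n$ of such functions.

### 5.1. The marginals

Let $d\in\{2,3\}$ and $Q=(-1,1)^d$. Call a domain $D\supset Q$ an *$h_0$-perturbation* if $|D\setminus Q|\le h_0$ and every point of $D\setminus Q$ has $|x_2|<h_0$ and lies within $\rho$-distance $h_0$ of $Q$.

Fix a smooth function $\zeta_-\ge0$ of $x_2$ alone, supported in $-1<x_2<-1/2$, with $\int_Q\zeta_-=1$. Let $\zeta_+$ be its reflection in $x_2=0$. We use the marginals
$$\mu=\text{const}+\tau\zeta_-+w,\qquad\nu=\text{const}+\tau\zeta_++w,\tag{5.2}$$
where $w\ge0$, $\|w\|_1\le h_0$, and the positive constant normalizes the mass.

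**Lemma 5.2.** *For each $\tau\in(0,1/2)$, there are $h_0,J_0>0$ such that the following hold on every $h_0$-perturbation.*

1. *The marginals (5.2) satisfy (A2). They satisfy (A1) if $w=0$.*
2. *One can normalize $|f|,|g|\le C\tau$, where $C$ depends only on $d$.*
3. *$J\ge J_0$ on $Z\times Z$, where $Z=\{x\in\overline D:|x_2|\le h_0\}$.*

*Proof.* Fix an optimal plan. For $x\in D$, choose $(x,y)$ in its support. If $y\ne x$, choose $z$ on a small sphere about $x$ with $|x-z|+\rho(z,y)=\rho(x,y)$. If $y=x$, take $z=x$. Every Kantorovich pair satisfies
$$f(x')\le\tfrac12\big(|x'-z|+\rho(z,y)\big)^2-g(y)$$
near $x$, with equality at $x$. This determines $\nabla f$ almost everywhere. Since $D$ is connected, (A2) follows. The argument applies to any positive densities, in any dimension.

Let $w=0$, and write $\delta_Q$ for the distance to $\partial Q$. The Dirichlet heat kernel bound for an interval (see [10]), applied in each coordinate, gives
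$$p_\eta(x,y)\ge C^{-1}\delta_Q(x)^d\delta_Q(y)^de^{-|x-y|^2/2\eta},\qquad x,y\in Q,\ \eta\le1.\tag{5.3}$$
By convexity of relative entropy, the coupling $\text{const}\cdot p_\eta+\tau\zeta_-\otimes\zeta_+$ then verifies (A1).

For $D=Q$ and $w=0$, the optimal map changes only $x_2$. It does so by an increasing homeomorphism $T$ with $T(0)>0$ and $|T(t)-t|\le C\tau$. The potentials depend only on $x_2$, and $f'(t)=t-T(t)$. This proves claim 2 in that case. It also shows that $J$ has a positive minimum on $\{x_2=y_2=0\}$.

Now take any sequence of perturbations with $h_0\to0$. The marginals converge in $L^1$, and the costs are uniformly bounded and equal $|x-y|^2/2$ on $Q\times Q$. So the optimal costs converge. The normalized potentials are uniformly $\rho$-Lipschitz, and each uniform limit on $Q$ is a Kantorovich pair for the unperturbed problem. Uniqueness and the Lipschitz bound give claims 2 and 3 for small $h_0$. ∎

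### 5.2. Spikes

*Proof of Theorem 5.1(a) for $d=2$.* Fix $\tau$, and take $h_0$ from Lemma 5.2. Attach isosceles triangles $T_n$ to the side $x_1=1$ of $Q$. The triangle $T_n$ has height $1/k_n$ and a base of length $2e^{-k_n}$ centered at $(1,2^{-n}h_0)$. By (5.1), the resulting domain is of class $C^\omega$.

Choose $1/2<\alpha<1/q$, and let $w=e^{\alpha k_n}$ on $T_n$ and $w=0$ elsewhere. Then $\mu,\nu\in L^q$. Theorem 4.1(a) bounds $p_\eta$ below for small $\eta$, so $\mu\otimes\nu$ verifies (A1).

Along $\eta=k_n^{-2}$, the LDP holds with rate function $J$. To see this, apply Proposition 3.3 with $G_\eta=D\setminus\bigcup_{m>n}T_m$. The omitted mass is $O(e^{-(1-\alpha)/\eta^2})$. The remaining densities have $L^2$ norm at most $e^{o(1/\eta)}$, so (2.2) gives condition 3. By uniqueness of rate functions, it remains to disprove the upper bound with $J$ along another sequence.

Let $x_*=(1,0)$ and $J_*=J(x_*,x_*)>0$. Choose $\theta>0$ so small that
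$$\Delta:=(2\alpha-1)\theta-3\theta^2>0,\qquad\theta+3\theta^2<J_*/2,$$
and take $\eta=\theta/k_n$. Then $|T_n|=e^{-(\theta+o(1))/\eta}$. The function $F=k_n(x_1-1)1_{T_n}$ has $\|F\|_2^2=|T_n|/6$ and $\|\nabla F\|_2^2=k_n^2|T_n|$. Jensen's inequality for its spectral measure gives
$$\langle1_{T_n},P_\eta1_{T_n}\rangle\ge\langle F,P_\eta F\rangle\ge\tfrac16|T_n|e^{-3\theta^2/\eta}.\tag{5.4}$$
In particular, $\inf c_\eta\le-\theta+3\theta^2+o(1)$. Since $c\ge0$, this rules out uniform convergence.

If the upper bound held, a small closed ball $B$ about $x_*$ would satisfy
$$\pi_\eta(B\times B)\le e^{-(J_*-\Delta/2)/\eta}\tag{5.5}$$
for large $n$. Let $T'$ be the set of $x\in T_n$ such that, given that either coordinate equals $x$, the other lies in $B$ with conditional probability at most $1/2$. Markov's inequality gives $|T_n\setminus T'|\le4e^{-J_*/2\eta}$. Hence the lower bound in (5.4) also holds for $\langle1_{T'},P_\eta1_{T'}\rangle$, with $1/12$ in place of $1/6$.

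By Theorem 4.1(a) and (3.1), $g_\eta\le g+o(1)$ almost everywhere. Also, $\nu$ is bounded outside $B$. Applying (4.3) on a fine finite partition, we get, for a.e. $x\in T'$,
$$\tfrac12e^{-f_\eta(x)/\eta}\le\int_{D\setminus B}e^{g_\eta/\eta}p_\eta(x,\cdot)\,d\nu\le e^{-(f(x)-o(1))/\eta}.$$
So $f_\eta\ge f(x_*)-o(1)$ on $T'$, and likewise $g_\eta\ge g(x_*)-o(1)$. Since $f(x_*)+g(x_*)=-J_*$,
$$\pi_\eta(T'\times T')\ge e^{(-J_*+2\alpha\theta-o(1))/\eta}\langle1_{T'},P_\eta1_{T'}\rangle\ge e^{-(J_*-\Delta+o(1))/\eta}.$$
This contradicts (5.5). ∎

### 5.3. Traps

For bounded densities, we use sets whose escape probability decays at a much larger exponential rate than their volume.

**Lemma 5.3.** *For every $\epsilon>0$, there are $\tau,h_0,M>0$ with the following property. Let $D$ be an $h_0$-perturbation, and suppose that there are $\eta_n\downarrow0$ and $E_n\subset D\setminus Q$ with*
$$|E_n|\ge e^{-M/\eta_n},\qquad\langle1_{E_n},P_{\eta_n}1_Q\rangle\le e^{-\epsilon/\eta_n}.$$
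*Then the LDP with rate function $J$ fails for the marginals (5.2) with $w=0$.*

*Proof.* Put $\theta=\min\{\epsilon/11,1\}$. Choose $\tau$ so that $|f|,|g|\le\theta$ in Lemma 5.2, take the corresponding $h_0,J_0$, and set $M=\min\{\theta,J_0/2\}$. We drop the index $n$.

Let $Y=\{y\in Q:\delta_Q(y)>e^{-2\theta/\eta}\}$. For $y\in Y$, restrict the marginal equation for $g_\eta(y)$ to the points $x\in A_\eta\cap Q$ with $|x-y|\le\sqrt\theta$ and $\delta_Q(x)\ge\sqrt\theta/4$. These points have measure bounded below. By (5.3) and Lemma 3.2,
$$g_\eta\le\theta+\theta/2+2d\theta+o(1)\le8\theta\quad\text{a.e. on }Y.$$
The same bound holds for $f_\eta$.

The Lebesgue density of $\pi_\eta$ is $a(x)p_\eta(x,y)b(y)$, where $a=\mu e^{f_\eta/\eta}$ and $b=\nu e^{g_\eta/\eta}$. Two applications of Cauchy–Schwarz give
$$1\ge\iint\sqrt{\pi_\eta(x,y)\pi_\eta(y,x)}\,dx\,dy=\big\|P_{\eta/2}\sqrt{ab}\big\|_2^2\ge|D|^{-1}\Big(\int_D\sqrt{ab}\Big)^2 .$$
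Thus $\min\{a,b\}\le C/|E|$ on at least half of $E$. By symmetry, we may assume that $a\le Ce^{\theta/\eta}$ on a set $E'\subset E$ with $|E'|\ge|E|/4$. Then
$$\pi_\eta(E'\times Q)\le Ce^{(9\theta-\epsilon)/\eta}+\nu(Q\setminus Y)\le Ce^{-2\theta/\eta}.$$
Since $\mu(E')\ge C^{-1}e^{-M/\eta}$ and $D\setminus Q\subset Z$, we obtain $\pi_\eta(Z\times Z)\ge e^{-(M+o(1))/\eta}$. But $J\ge2M$ on the closed set $Z\times Z$. ∎

*Proof of Theorem 5.1(c).* We use the classical rooms-and-passages construction of Courant and Hilbert. Take $\epsilon=1$ in Lemma 5.3, and put $\eta_n=4^{-n-1}h_0$. At $(1,2^{-n}h_0)$, attach a corridor of length $\eta_n$ and width $e^{-2/\eta_n}$, leading to a square $E_n$ of side $\eta_n$. This gives a rectifiable Jordan domain on which $\rho$ is comparable to Euclidean distance.

Let $F$ equal one on $E_n$, decrease linearly to zero along its corridor, and vanish elsewhere. Then
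$$\langle1_{E_n},P_{\eta_n}1_Q\rangle\le\langle F,P_{\eta_n}(1-F)\rangle\le\langle F,1-F\rangle+\tfrac{\eta_n}2\|\nabla F\|_2^2\le e^{-2/\eta_n}.$$
As $|E_n|=\eta_n^2$, Lemma 5.3 applies for large $n$. ∎

### 5.4. A trap above a graph in dimension three

A graph domain has no bottlenecks, since one can always move straight up. We instead attach a tree of widening slits to a steep face. As the process rises in one slit, it meets new slits that carry it sideways, away from the face. We prove the trapping by a Hardy inequality and an exponential weight, following Agmon's method [1].

Fix an integer $K\ge16$ and put $\kappa=1-1/K$. Choose an integer $\Lambda\ge K$ such that
$$\sum_{j\ge2}2^jK^2\Lambda\exp(-\Lambda\kappa^{-j}/K)\le\tfrac12.\tag{5.6}$$
For large $k$, set
$$h=K\Lambda/k,\qquad L=k/(10K).$$
In this subsection, $C$ is absolute, while "large $k$" may depend on $K$ and $\Lambda$.

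Use orthonormal coordinates $(s,y,z)$ centered at $(0,0,-1)$, with $y=x_2$, such that $Q$ coincides in the unit ball with $\{z>\xi\}$, where $\xi:=Ks$.

**Proposition 5.4.** *There is an absolute $\epsilon>0$ with the following property. For large $k$, there is a function $\psi(s,y)$ with values in $[0,h]$ and Lipschitz constant $he^k$, supported in $\{0\le\xi\le1/5,\ |y|\le e^{-L}\}$. Put $H=\{\xi-\psi<z\le\xi\}$. If $D\supset Q\cup H$ and $H$ is at positive distance from the rest of $D\setminus Q$, then there are $E\subset H$ and $\eta\le1/k$ with*
$$|E|\ge e^{-1/(K\eta)},\qquad\langle1_E,P_\eta1_Q\rangle\le e^{-\epsilon/\eta}.$$

*Proof.* **Step 1: the tree.** Define
$$S(\ell)=\frac{\Lambda h}{\ell},\qquad\sigma(\ell)=-S'(\ell)=\frac{\Lambda h}{\ell^2},\qquad\ell_j=h\kappa^j,\qquad b_j=\frac{2^{-j}h}{K^2\Lambda}.$$
Then
$$\sigma(h)=k/K,\qquad K^2\sigma(\ell_j)b_j=(2\kappa^2)^{-j}\le(2/3)^j.\tag{5.7}$$

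A node $v$ carries numbers $(\xi_v,z_v,L_v)$, an interval $I_v=(\xi_v,z_v+h)$, and a function
$$\lambda_v(\xi)=L_v-S(\xi-z_v).$$
The root carries $(h/2,0,0)$. For $j\ge2$, put $I_{v,j}=I_v\cap(z_v+\ell_{j-1},\infty)$. Each odd multiple $\xi'$ of $b_j$ in $I_{v,j}$ gives a child $v'$ of *level* $j$, with
$$\xi_{v'}=\xi',\qquad z_{v'}=\xi'-\ell_j,\qquad L_{v'}=\lambda_v(\xi')+S(\ell_j).$$
Every $I_{v,j}$ has length at least $h/K$, and distinct children of $v$ have distinct $\xi'$. Moreover, $z_{v'}>z_v$, $\lambda_{v'}(\xi')=\lambda_v(\xi')$, and
$$L_{v'}-L_v=\int_{\ell_j}^{\xi'-z_v}\sigma\ \ge\ \max\big\{\Lambda\kappa^{-j}/K,\ \sigma(h)(z_{v'}-z_v)\big\}.\tag{5.8}$$

A node has at most $2^jK^2\Lambda$ children of level $j$. So (5.6) and (5.8) give $\sum_ve^{-L_v}\le2$. Keep only the nodes with $L_v\le L$; there are at most $2e^L$ of them.

By (5.8), the retained nodes satisfy $z_v\le1/10$, and their levels satisfy $S(\ell_j)\le k$. Hence $\lambda_v'\le k^3$ on $I_v$. Also, all $\xi_v$ lie on one grid whose spacing is at least a fixed negative power of $k$, with exponent depending on $K$.

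**Step 2: the domain.** List the nodes depth first, placing after each node the subtrees of its children in decreasing order of $\xi_{v'}$. Give the $i$th node the position $y_v=2ie^{-3L}$, and set $\gamma_v=y_v$ on $I_v$.

Put $\delta=e^{-L}$. For a child $v'$ of $v$, add the *connector* $[\xi_{v'}-\delta,\xi_{v'}]$ to its interval. On the connector, let $\gamma_{v'}$ pass linearly from $y_v$ to $y_{v'}$. For $\xi<\xi_{v'}$, set $\lambda_{v'}=\lambda_v$. The *arm* of $v$ is the planar set
$$\gamma_v(\xi)<y<\gamma_v(\xi)+m_v(\xi),\qquad m_v=e^{\lambda_v-4L}\le e^{-3L},$$
where $\xi$ ranges over $I_v$ and its connector.

For $0<t<1$, the curves $y=\gamma_v+tm_v$ satisfy $|dy/ds|\le1$ for large $k$. The curve of a child starts on the curve of its parent with the same $t$.

Apart from the connectors, the arms lie in strips separated by $e^{-3L}$. After leaving its parent, the connector of $v'$ crosses only strips of nodes listed between $v$ and $v'$. Those nodes start at larger grid points, and $\delta$ is much smaller than the grid spacing. So two arms come within $2e^{-k}$ of each other only if they are parent and child, and then only along the first three quarters of the child's connector. There their functions $\lambda$ agree. Consequently, each point lies in at most two arms, and the $\lambda_v$ define one locally Lipschitz function $\lambda$ on the $e^{-k}$-neighborhood of the arms.

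Let $\psi_0$ be the maximum of $\xi-z_v$ over the arms containing a given point, and zero off the arms. Put
$$\psi(x')=\sup_{x''}\big(\psi_0(x'')-he^k|x'-x''|\big),\qquad H_0=\{\xi-\psi_0<z\le\xi\}.$$
The function $\psi$ has the stated bounds and support. It differs from $\psi_0$ only within distance $e^{-k}$ of the boundary of an arm. Hence
$$|H\setminus H_0|\le Ce^{L-k}.\tag{5.9}$$

**Step 3: a Hardy inequality.** On $H\cap\{z<\xi\}$, put
$$\Psi=\lambda+S(\xi-z).$$
The function $\lambda$ increases along the tree from the value $-2\Lambda$. Thus $\Psi\to\infty$ uniformly as $z\uparrow\xi$. On $\{\Psi<L\}$ we have $S(\xi-z)\le k$, and hence $|\nabla\Psi|\le k^4$. We claim that every locally Lipschitz $F\in H^1(D)$ satisfies
$$K^2\int_{H_0\cap\{\Psi<L-1\}}|\nabla\Psi|^2F^2\le C\int_D(|\nabla F|^2+k^2F^2).\tag{5.10}$$

Fix $0<z\le1/5$ and $0<t<1$, and consider only nodes with $z_v<z$. Their entire arms, placed at height $z$, lie in $D$. Let $F_v(\xi)$ be the value of $F$ on the curve $y=\gamma_v+tm_v$ at this height. Define, integrating over the whole arm,
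$$\mathcal E_v=\int\big((F_v')^2+\sigma(h)^2F_v^2\big)m_v\,d\xi .$$
The volume element is $K^{-1}m_v\,d\xi\,dt\,dz$, and $|F_v'|\le\sqrt2|\nabla F|/K$. Since $\sigma(h)=k/K$ and the arms overlap at most twice, it suffices to prove
$$\sum_v\int_{\{\xi>z,\ \Psi<L-1\}}|\nabla\Psi|^2F_v^2m_v\,d\xi\le C\sum_v\mathcal E_v.\tag{5.11}$$

On $I_v$, put $\sigma_v=\sigma(\xi-z_v)$. Then $m_v'=\sigma_vm_v$. Also $\sigma_v'\ge-\sigma_v^2/8$, because $S(\xi-z_v)\ge\Lambda\ge16$. Therefore
$$(\sigma_vm_vF_v^2)'\ge\tfrac38\sigma_v^2m_vF_v^2-2m_v(F_v')^2 .$$
Integrate over $I_v$. On the final subinterval of length $1/\sigma(h)\le h/K$, the weight $m_v$ varies by a bounded factor. The trace inequality there bounds the term at the right endpoint by $C\mathcal E_v$. We obtain
$$(\sigma_vm_vF_v^2)(\xi_v)+\int_{I_v}\sigma_v^2F_v^2m_v\le C\mathcal E_v.\tag{5.12}$$

We split the left side of (5.11) into three parts. On $I_v$, write $\ell=\xi-z$, so that
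$$\partial_z\Psi=\sigma(\ell),\qquad\partial_s\Psi=K(\sigma_v-\sigma(\ell)),\qquad\sigma_v\le\sigma(\ell).$$

*Connectors.* Since $\delta k^3\le1$, the weight $m_v$ varies by a bounded factor on the connector. The endpoint term in (5.12) then gives $\sup m_vF_v^2\le C\mathcal E_v$ there. The contribution is at most $Ck^8\delta\,\mathcal E_v\le\mathcal E_v$.

*Points of $I_v$ with $\ell\ge\kappa^4(\xi-z_v)$.* Here $\sigma(\ell)\le\kappa^{-8}\sigma_v$, so $|\nabla\Psi|\le C\sigma_v$. Inequality (5.12) bounds the contribution.

*Points of $I_v$ with $\ell<\kappa^4(\xi-z_v)$.* These are controlled by the children. Choose $j$ with $\ell_{j+2}\le\ell<\ell_{j+1}$. Then $j\ge3$ and $\xi\in I_{v,j}$. Assign to $\xi$ a level $j$ child $v'$ with $|\xi_{v'}-\xi|\le2b_j$. This child was retained, because
$$L_{v'}\le\lambda_v(\xi)+2b_j\sigma(\ell_j)+S(\ell)\le\Psi+1<L .$$
It also has $z_{v'}<z$, because $2b_j\le\ell_j-\ell_{j+1}$.

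Join $\xi$ to the point $\xi_{v'}$ of the child, along the parent and then the connector. This path has length at most $4b_j$. By (5.7), the weight varies by a bounded factor along it. Let $N(v')$ be the part of $I_v$ within $2b_j$ of $\xi_{v'}$. Then
$$(m_vF_v^2)(\xi)\le C(m_{v'}F_{v'}^2)(\xi_{v'})+Cb_j\Big(\mathcal E_{v'}+\int_{N(v')}(F_v')^2m_v\Big).$$
At $\xi$ we have $|\nabla\Psi|\le CK\sigma(\ell_j)$, and the points assigned to $v'$ have total length at most $4b_j$. By (5.7) and the endpoint term of (5.12) for $v'$, they contribute at most
$$C(2/3)^j\Big(\mathcal E_{v'}+\int_{N(v')}(F_v')^2m_v\Big).$$
For fixed $v$ and $j$, the intervals $N(v')$ have bounded overlap. Summing over children, levels and nodes proves (5.11).

**Step 4: the escape estimate.** Choose an absolute $c_0\in(0,1]$ such that $Cc_0^2\le1$, with $C$ from (5.10). Set
$$\Phi=c_0K\min\{\Psi,L-1\}$$
on $H\cap\{z<\xi\}$, and $\Phi=c_0K(L-1)$ elsewhere in $D$. This function is bounded and locally Lipschitz, with bounded gradient.

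Let $E$ be the root arm times $\{0<z<h/4\}$. Then $|E|\ge e^{-5L}$, and $\Psi\le4\Lambda$ on $E$. Put $F_t=e^\Phi P_t1_E$. For large $k$ we have $\|F_0\|_2\le1$, and $F_t\le e^{k/10}$ for all $t$.

By (5.9), the integral of $|\nabla\Phi|^2F_t^2$ over $H\setminus H_0$ is at most one. Hence (2.1) and (5.10) give
$$\frac d{dt}\|F_t\|_2^2\le k^2\|F_t\|_2^2+1,\qquad\text{so}\qquad\|F_t\|_2^2\le2e^{k^2t}.$$
Take $\eta=c_0/(10k)$. For large $k$,
$$\langle1_E,P_\eta1_Q\rangle\le4\exp\big(k^2\eta/2-c_0K(L-1)\big)=4e^{c_0K-c_0k/20}\le e^{-c_0^2/(400\eta)}.$$
Finally, $5L=k/(2K)\le1/(K\eta)$. The proposition follows with $\epsilon=c_0^2/400$. ∎

*Proof of Theorem 5.1(b) for $d=3$.* Take $\epsilon$ from Proposition 5.4, and then $\tau,h_0,M$ from Lemma 5.3. Since $\epsilon$ does not depend on $K$, we may now fix $K\ge\max\{16,1/M\}$.

Apply Proposition 5.4 with $k=k_n$, and translate the resulting set $H_n$ by $2^{-n}h_0$ in the $y$ direction. For large $k_1$, each $H_n$ is at positive distance from the others, and $D=Q\cup\bigcup_nH_n$ is an $h_0$-perturbation. It is of class $C^\omega$ by (5.1). Lemma 5.3 completes the proof. ∎

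### 5.5. Higher dimensions

*Proof of Theorem 5.1(a) and (b) in the remaining dimensions.* Multiply the domains above by $(0,1)^m$, with marginals uniform in the new variables. Near an edge, the product is an epigraph intersected with coordinate half-spaces. In the direction of the sum of their inward coordinate vectors, it is the epigraph of a maximum of functions with modulus $C\omega$. So the product is of class $C^\omega$.

The heat kernel factorizes, and the costs add. The SB is the product of the original SB and the stationary plan on the cube. The original potentials remain a Kantorovich pair, and they are unique by the argument of Lemma 5.2. By the contraction principle, an LDP on the product would give one for the original bridges, and the rate function $J$ would project to the original $J$. The failure of uniform convergence in (a) persists because the kernel of the cube is at least one on the diagonal. ∎

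*Proof of Theorem 3.1, 1 ⇒ 2.* Suppose that (DL) fails. If $q<2$, apply Theorem 5.1(a). If $d\ge3$, apply Theorem 5.1(b). ∎

## 6. Discussion and future work

Theorem 3.1 gives the exact range of the reflected LDP of [12] over the classes $C^\omega$ and $L^q$, $1<q\le\infty$. Theorems 4.1(c) and 5.1(a) do the same for uniform convergence of the costs in the plane. For $d\ge3$, they settle uniform convergence on the scale $\omega(r)\asymp\log^{-\beta}(1/r)$, where it holds throughout the class exactly when $\beta>1$.

Several questions remain open. We do not know whether (DL) alone gives uniform convergence when $d\ge3$, or whether it then gives the LDP for marginals that merely have finite entropy. In Theorem 5.1(b) and (c), we disprove the rate function $J$, but we do not exclude an LDP with a smaller one. Finally, our positive results concern static bridges, and we have not addressed their extension to path space.
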